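\documentclass[11pt,a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Sd}{\mathcal{S}_{\Delta t}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\begin{document}

\begin{center}
{\huge\bfseries\textsf{Sharp bounds on the loss of safe states\\[2mm] for sampled linear systems}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
We determine how much of the maximal controlled invariant set of a linear system can be lost when the input is held constant between sampling instants and the constraints are enforced at all times. Let the state and input constraints be compact, convex, symmetric neighborhoods of the origin, let $a$ and $b$ be the norms of the system matrices induced by these sets, and let the sampling time satisfy $a\Delta t\le1$. In every dimension $n\ge2$, the worst-case Hausdorff distance between the continuous-time set and the sampled set equals $a\Delta t\min\{1,(a+b)\Delta t\}$ up to absolute constant factors. The bound is independent of $n$ and requires neither stability nor controllability. The logarithm of the worst-case scaling factor between the two sets obeys the same law with $a$ replaced by $na$. For controllable antistable single-input systems with inactive state constraints, we further bound this factor in terms of the entropy and the largest frequency of the system, provided that this frequency is at most $1/\Delta t$.

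\section{Introduction and Problem Statement}
\label{sec:intro}

Consider a linear system with $n$ states and $m$ inputs,
\begin{equation}
\label{eq:sys}
\dot x(t)=A\,x(t)+B\,u(t),\qquad x(0)=x_0,
\end{equation}
which has to satisfy
\begin{equation}
\label{eq:con}
x(t)\in\X\quad\text{and}\quad u(t)\in\U\qquad\text{for all }t\ge0.
\end{equation}
Here, $\X$ and $\U$ are compact convex neighborhoods of the origin, for instance polytopes. The \emph{safe set} $\Sc$, also called the maximal controlled invariant set or viability kernel, consists of those $x_0$ for which some measurable input achieves~\eqref{eq:con}. A digital controller with sampling time $\Delta t>0$ is limited to inputs with
\begin{equation}
\label{eq:zoh}
u(t)=u(k\Delta t)\qquad\text{for all }t\in[k\Delta t,(k+1)\Delta t),\ k\in\Nat.
\end{equation}
The \emph{sampled safe set} $\Sd\subseteq\Sc$ consists of those $x_0$ for which such an input achieves~\eqref{eq:con}, including between the sampling instants.

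Inter-sample violations are commonly excluded by adapting the constraints of the discretized system \cite{Berardi,Sopasakis,SD15}. Schulze Darup~\cite{SD16} gave a rigorous algorithm for the non-convex verification problem behind two of these methods. However, even exact verification can only certify states in $\Sd$. It leaves open how many safe states were given up by choosing $\Delta t$ in the first place, and hence how fast one has to sample.

To state this problem formally, let $\|\cdot\|$ and $|\cdot|$ be the norms with unit balls $\operatorname{conv}(\X\cup-\X)$ and $\operatorname{conv}(\U\cup-\U)$. We study the \emph{absolute loss} and the \emph{relative loss}
$$
D:=\sup_{x\in\Sc}\,\inf_{y\in\Sd}\|x-y\|\qquad\text{and}\qquad L:=\inf\{\rho\ge1\mid\Sc\subseteq\rho\,\Sd\}.
$$
The first measures the loss on the scale of $\X$. The second measures it on the scale of $\Sc$, which may be much thinner. Let $a:=\|A\|$ and $b:=\|B\|$ be the induced norms, and let $\gamma\ge1$ be minimal with $-\X\subseteq\gamma\X$ and $-\U\subseteq\gamma\,\U$. These quantities do not depend on the choice of coordinates. Finally, set
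$$
\varepsilon(a,b):=a\Delta t\,\min\{1,(a+b)\Delta t\}.
$$
Our main result is that, with an absolute constant $C$,
\begin{equation}
\label{eq:main}
D\le C\gamma\,\varepsilon(a,b)\qquad\text{and}\qquad L\le1+\gamma\,\big(\e^{C\varepsilon(na,b)}-1\big)\qquad\text{whenever }a\Delta t\le1.
\end{equation}
For $\gamma=1$ and $n\ge2$, both bounds are optimal in the worst case up to the value of $C$, over the whole range of parameters. Thus, the sampling rate needed for a small absolute loss does not depend on the dimension, while the rate needed for a small relative loss can grow linearly with it. We trace this growth to the sum of the unstable eigenvalues by analyzing antistable single-input systems with inactive state constraints.

Earlier results are either qualitative or have system-dependent constants. Discrete approximations of viability kernels converge~\cite{SaintPierre}, and they do so at first order under a shadowing hypothesis~\cite{Rieger}. Inner approximations of sampled safe sets are computed in~\cite{Kaynama}. Their dependence on the hold time is studied in \cite{Schutz25,Schutz26} with a view to adaptive sampling. Closest to~\eqref{eq:main} are Veliov's higher-order estimates for reachable sets \cite{Veliov92,Veliov97,Veliov10}, which give second order for linear systems on a finite horizon without state constraints. On an infinite horizon, unstable and resonant modes amplify the approximation error without bound. Correcting it by a stabilizing feedback leads to constants that deteriorate near uncontrollable systems. We avoid this by using scalar correction kernels that do not depend on $B$. To our knowledge, \eqref{eq:main} contains the first bounds for sampled safe sets that are uniform over all linear systems.

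Notation and two tools from analysis are collected in Sect.~\ref{sec:prelim}. The upper bounds and the analysis of antistable systems follow in Sect.~\ref{sec:main}. The examples in Sect.~\ref{sec:examples} establish the optimality of~\eqref{eq:main}, and Sect.~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}
\label{sec:prelim}

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. A solution $(x,u)$ of~\eqref{eq:sys} is \emph{admissible} if it satisfies~\eqref{eq:con}. Rescaling time replaces $(A,B,\Delta t)$ by $(\Delta tA,\Delta tB,1)$, so we may assume $\Delta t=1$ in proofs. We then write $I_k:=[k,k+1)$ for $k\in\mathbb Z$, and a \emph{step function} is a function that is constant on every $I_k$. If $A=0$, averaging the input over each $I_k$ shows $\Sd=\Sc$. We therefore assume $a>0$.

By linearity and the definition of $\gamma$, every solution $(\tilde x,\tilde u)$ with an input of the form~\eqref{eq:zoh} satisfies
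\begin{equation}
\label{eq:scale}
\sup_{t\ge0}\,\max\{\operatorname{dist}(\tilde x(t),\X),\operatorname{dist}(\tilde u(t),\U)\}\le\epsilon
\quad\Longrightarrow\quad\tilde x(0)\in(1+\gamma\epsilon)\,\Sd.
\end{equation}
We write $\hat f(\xi):=\int f(t)\,\e^{-\I t\xi}\dd t$, and $\|\cdot\|_1$ denotes the $L^1$ or $\ell^1$ norm. We fix a smooth even function $\chi$ that equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. The first tool is the kernel form of Bohr's inequality, whose optimal constant is $\pi/2$.

\begin{lem}[\cite{Nagy}]
\label{lem:bohr}
There is a real $G\in L^1(\R)$ with $\|G\|_1\le1.6$ and $\hat G(\xi)=1/(\I\xi)$ for $|\xi|\ge1$.
\end{lem}

The second tool consists of elementary estimates for Blaschke products.

\begin{lem}
\label{lem:blaschke}
Let $0<|z_j|<1$ and $|\arg z_j|\le1$ for $j=1,\dots,n$. Define $s:=-\sum_j\log|z_j|$ and $\Theta(z):=\prod_j(z-z_j)/(1-\bar z_jz)$.
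\begin{enumerate}
\item[(i)] If $|z-z_j|\ge|z_j|/3$ for all $j$, then $|\Theta(z)|\ge\e^{-9s}$. If $|\arg z|\ge3/2$, then $\e^{-9s}\le|\Theta(z)|\le\e^{9s}$.
\item[(ii)] If $z_j=\e^{-\lambda_j}$ with $|\im\lambda_j|\le\re\lambda_j$ for all $j$, then $|\Theta^{(k)}(z)|\le C(1+s)^k|1-z|^{-2k}$ for $|z|=1$ and $k\le3$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Theta_j$ be the $j$-th factor. Under the first condition in (i), Bernoulli's inequality gives
$$
|\Theta_j(z)|^{-2}=1+\frac{(1-|z|^2)(1-|z_j|^2)}{|z-z_j|^2}\le1+9\,(|z_j|^{-2}-1)\le|z_j|^{-18}.
$$
If $|\arg z|\ge3/2$, this condition holds for $z$ and for $1/\bar z$, since $\sin(1/2)>1/3$. Now use $|\Theta(z)\,\Theta(1/\bar z)|=1$.

In (ii), we have $|1-z_j|\le|\lambda_j|\int_0^1\e^{-t\re\lambda_j}\dd t\le2(1-|z_j|)$. Hence $|1-z|\le3|z-z_j|$ on the unit circle. There, $|\Theta_j^{(k)}(z)|\le k!\,(1-|z_j|^2)\,|z-z_j|^{-k-1}$ for $k\ge1$, so that $\sum_j|\Theta_j^{(k)}(z)|\le Cs\,|1-z|^{-2k}$ for $1\le k\le3$. The claim follows from Leibniz's rule and $|\Theta_j(z)|=1$.
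\end{proof}

\section{Loss Bounds via Averaging and Correction}
\label{sec:main}

Both bounds in~\eqref{eq:main} are obtained in two steps. We first average an admissible input to obtain a step function. We then add a small step function that prevents the averaging error from accumulating. The construction uses future values of the input, but it only serves to show that a state lies in $\Sd$. Any such state can be kept safe by sampled state feedback, since some constant input keeps it in $\X$ for one period and returns it to $\Sd$.

\subsection{Averaging}

Let $\Delta t=1$ and let $u:[0,\infty)\to\U$ be measurable. Set $J_0:=[0,\frac12)$, $u_0^-:=0$, and $u_0^+:=\int_{J_0}u(t)\dd t$. For $k\ge1$, set $J_k:=[k-\frac12,k+\frac12)$ and
$$
u_k^\pm:=\int_{J_k}\big(\tfrac12\pm(t-k)\big)\,u(t)\dd t.
$$
These are the usual linear B-spline weights. The step function $v$ with value $u_k^++u_{k+1}^-$ on $I_k$, $k\geq0$, takes values in $\U$, because the weights are nonnegative and have total mass one. We split the error as
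$$
v-u=\sum_{k\ge0}d_k\qquad\text{with}\qquad d_k:=u_k^-\,1_{I_{k-1}}+u_k^+\,1_{I_k}-u\,1_{J_k}.
$$
The function $d_k$ vanishes outside $[k-1,k+1]\cap[0,\infty)$. By direct calculation, its moments $\mu_{k,p}:=\int(k+1-t)^p\,d_k(t)\dd t$ satisfy
\begin{equation}
\label{eq:moments}
\mu_{k,0}=0\quad\text{for all }k\ge0\qquad\text{and}\qquad\mu_{k,1}=0\quad\text{for all }k\ge1.
\end{equation}
We further define
$$
\eta(t):=\int_0^t(v-u)\dd\tau,\qquad\beta:=\min\{1,a+b\},\qquad|w|_*:=\max\{|w|,\|Bw\|/\beta\}.
$$

\begin{lem}
\label{lem:average}
Let $\Delta t=1$ and $a\le1$, and let $(x,u)$ be admissible.
\begin{enumerate}
\item[(i)] For every compact interval $J\subseteq[k-1,k+1]$ and every monotone $\theta\in C^1(J)$, we have $|\int_J\theta\,d_k\dd t|_*\le C\max_J|\theta|$. In particular, $|\mu_{k,p}|_*\le C\,2^p$.
\item[(ii)] For every $t\ge0$, we have $\operatorname{dist}(x(t)+B\eta(t),\X)\le3a\beta$.
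\end{enumerate}
\end{lem}

\begin{proof}
Let $\theta$ be a monotone $C^1$ function with $|\theta|\le1$ on a subinterval of $J_k$, and let $w$ be the integral of $\theta u$ over this subinterval. Then $|w|\le1$ and $\|Bw\|\le b$. Substituting $Bu=\dot x-Ax$ and integrating by parts also gives $\|Bw\|\le5$. Thus $|w|_*\le5$. This applies to $u_k^\pm$ as well, which proves (i).

For (ii), let $\pi_0$ be the point mass at $0$ and let $\pi_k$ be the uniform distribution on $J_k$ for $k\ge1$. Define $\pi_t$ for non-integer $t$ by linear interpolation. Then $\pi_t$ has mean $t$ and is supported within distance $3/2$ of $t$. Moreover, $\int_0^tv=\int(\int_0^su)\dd\pi_t(s)$, since this holds at the integers and both sides are affine in between. Using $Bu=\dot x-Ax$ and the mean of $\pi_t$, we obtain
$$
x(t)+B\eta(t)=\int x(s)\dd\pi_t(s)-A\iint_t^s\big(x(\tau)-x(t)\big)\dd\tau\dd\pi_t(s).
$$
The first term lies in $\X$, and $\|x(\tau)-x(t)\|\le2\beta$ in the second.
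\end{proof}

Both corrections will have the form
\begin{equation}
\label{eq:corr}
q:=\sum_{k\ge0}q_k\qquad\text{with}\qquad q_k(t):=-\sum_{p\ge1}\frac{r_p(t-k-1)}{p!}\,\mu_{k,p},
\end{equation}
where $r_p$ is a scalar step function that imitates the $p$-th derivative of a Dirac impulse.

\subsection{The absolute loss}

Our first choice of $r_p$ removes all frequencies up to $2a$ from the error. The remaining error cannot resonate with the system. It therefore has a small bounded response, provided that the initial state may be moved slightly.

\begin{thm}
\label{thm:abs}
If $a\Delta t\le1$, then $D\le C\gamma\,\varepsilon(a,b)$.
\end{thm}

\begin{proof}
Let $\Delta t=1$, so that $\varepsilon(a,b)=a\beta$, and let $(x,u)$ be admissible. For $j\in\mathbb Z$, let $r_p$ take the real value
$$
\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\xi/a)\,\frac{(\I\xi)^{p+1}}{1-\e^{-\I\xi}}\,\e^{\I j\xi}\dd\xi
$$
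on $I_j$. The transform of $1_{I_0}$ is $(1-\e^{-\I\xi})/(\I\xi)$, and $3a<\pi$. Hence $\hat r_p(\xi)=(\I\xi)^p$ for $|\xi|\le2a$. Substituting $\xi=a\xi'$ and integrating by parts four times yields
$$
|r_p(t)|\le(Ca)^{p+1}(1+a|t|)^{-4}.
$$
Define $q_k$ on $\R$ by~\eqref{eq:corr}. Since $\hat d_k(\xi)=\e^{-\I(k+1)\xi}\sum_p(\I\xi)^p\mu_{k,p}/p!$, the transform of $f_k:=d_k+q_k$ vanishes on $[-2a,2a]$. Set $\nu_0:=1$ and $\nu_k:=a$ for $k\ge1$. By~\eqref{eq:moments} and Lem.~\ref{lem:average}(i),
$$
|q_k(t)|_*\le Ca^2\,\nu_k\,(1+a|t-k|)^{-4},\qquad\text{where}\quad\sum_{k\ge0}\nu_k\,(1+a|t-k|)^{-2}\le C.
$$
As $\int q_k=0$, the primitive of $q_k$ can be estimated by either tail of the integral. Summing over $k$, we find
\begin{equation}
\label{eq:qbounds}
|q(t)|_*\le Ca^2\qquad\text{and}\qquad\sum_{k\ge0}\Big|\int_{-\infty}^tq_k\dd s\Big|_*\le Ca.
\end{equation}

The moments of $f_k$ of order zero and one vanish. Thus,
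$$
\zeta_k(t):=\int_{-\infty}^t(t-s)f_k(s)\dd s=\int_t^\infty(s-t)f_k(s)\dd s.
$$
Using the first expression for $t\le k$ and the second for $t\ge k$, together with Lem.~\ref{lem:average}(i), we obtain
$$
|\zeta_k(t)|_*\le C\,1_{[k-1,k+1]}(t)+C\nu_k\,(1+a|t-k|)^{-2}.
$$
Hence $\zeta_k$ is integrable, $\hat\zeta_k$ vanishes on $[-2a,2a]$, and $\sum_k|\zeta_k(t)|_*\le C$. Let $Z_0:=\sum_k\zeta_k$. For $t\ge0$, we have $\ddot Z_0=v+q-u$, and~\eqref{eq:qbounds} gives $|\dot Z_0-\eta|_*\le Ca$.

Now let $G_a(t):=G(2at)$ with $G$ from Lem.~\ref{lem:bohr}, and define $Z_{p+1}:=G_a*Z_p$. If the transform of an integrable function vanishes on $[-2a,2a]$, convolution with $G_a$ produces a primitive with the same property. Applying this to every $\zeta_k$ and using dominated convergence shows $\dot Z_{p+1}=Z_p$. Moreover, $\|BZ_p(t)\|\le C\beta\,(0.8/a)^p$. The series in
$$
y:=B\dot Z_0+\sum_{p\ge0}A^{p+1}BZ_p
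$$
therefore converges uniformly, as does its termwise derivative. For $t\ge0$, it follows that
$$
\dot y=Ay+B(v+q-u)\qquad\text{and}\qquad\|y(t)-B\eta(t)\|\le Ca\beta.
$$

Consequently, $\tilde x:=x+y$ is a trajectory for the step input $v+q$. By Lem.~\ref{lem:average}(ii), \eqref{eq:qbounds}, and $a\le\beta$, we can apply~\eqref{eq:scale} with $\epsilon=Ca\beta$. Since $\eta(0)=0$, we may also assume $\|\tilde x(0)-x_0\|\le\epsilon$. The point $\tilde x(0)/(1+\gamma\epsilon)\in\Sd\subseteq\X$ thus lies within distance $(1+\gamma)\epsilon$ of $x_0$.
\end{proof}

The quantity $\varepsilon(a,b)$ also bounds the inter-sample overshoot. This connects Thm.~\ref{thm:abs} to the set $\widehat\Sc$ of states from which the discretized system can satisfy the constraints $\X$ and $\U$ at all sampling instants.

\begin{prop}
\label{prop:adapt}
Let $a\Delta t\le1$ and $\rho:=1+3\gamma\,\varepsilon(a,b)$. If the discretized system satisfies the adapted constraints $\rho^{-1}\X$ and $\rho^{-1}\U$, then~\eqref{eq:con} holds. The resulting set $\rho^{-1}\widehat\Sc\subseteq\Sd$ has Hausdorff distance at most $C\gamma\,\varepsilon(a,b)$ from $\Sc$.
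\end{prop}

\begin{proof}
Let $\Delta t=1$, and consider a constant input in $\U$ with $x(0),x(1)\in\X$. Then $\|\dot x(0)\|\le a+b$ and $x(1)-x(0)=\int_0^1\e^{At}\dd t\;\dot x(0)$. The integral differs from the identity by at most $\e-2$ in norm, so $\|\dot x(0)\|\le8\beta$. Hence $\|\ddot x(t)\|\le8\e\,a\beta$ on $[0,1]$, and $x$ deviates from its chord by at most $3a\beta$. By scaling, this proves the first claim. The second follows from $\rho^{-1}\Sd\subseteq\rho^{-1}\widehat\Sc\subseteq\Sd$ and Thm.~\ref{thm:abs}.
\end{proof}

\subsection{The relative loss}

To bound $L$, we have to keep the initial state fixed. We then need kernels $r_p$ that vanish for negative times. Such kernels cannot imitate a derivative on a whole band of frequencies, but they can do so on the spectrum of $A$. This is where the dimension enters.

\begin{lem}
\label{lem:kernel}
Let $H\ge1$ be an integer with $aH\le1$. For every $p\ge1$, there is a real step function $r_p$ that vanishes for $t<0$ and satisfies
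$$
\int_0^\infty r_p(t)\,\e^{-At}\dd t=A^p\qquad\text{and}\qquad|r_p(t)|\le\Big(\frac CH\Big)^{p+1}\frac{\e^{CnaH}\,\e^{-at}}{(1+t/H)^3}\quad\text{for }t\geq 0.
$$
\end{lem}

\begin{proof}
It suffices to treat $H=1$. Indeed, if $r_p$ is the kernel for the matrix $HA$, then $H^{-p-1}r_p(t/H)$ is a suitable kernel for $A$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Since $|\lambda_j|\le a\le1$, the eigenvalues $z_j=\e^{-\lambda_j-2a}$ of $W:=\e^{-2a}\e^{-A}$ satisfy $|z_j|\ge\e^{-3}$. Both parts of Lem.~\ref{lem:blaschke} apply to them with $s\le3na$. Let $\Gamma$ be the boundary of the region $\{\e^{-4}\le|z|\le\e,\ |\arg z|\le2\}$. The function
$$
g(z):=\frac{\lambda^{p+1}}{1-\e^{-\lambda}}\qquad\text{with}\quad\lambda=-\log z-2a
$$
is holomorphic near this region and bounded by $C^p$ on it. Set $\Psi(z):=(1-z)^6\,\Theta(z)$ and, following Hermite's interpolation formula, define
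$$
R(z):=\frac1{2\pi\I}\oint_\Gamma g(w)\,Q_w(z)\dd w\qquad\text{with}\qquad Q_w(z):=\frac{1-\Psi(z)/\Psi(w)}{w-z}.
$$
The function $R$ is holomorphic near the closed unit disk. Near each $z_j$, the difference $R-g$ is a holomorphic multiple of $\Psi$. Therefore $R(W)=g(W)$.

We claim that $|Q_w^{(k)}(z)|\le C\e^{Cna}$ for $w\in\Gamma$, $|z|=1$, and $k\le3$. First, $|1/\Psi(w)|\le C\e^{9s}$. This follows from Lem.~\ref{lem:blaschke}(i) if $|w|\le1$ and from $|\Theta(w)|\ge1$ otherwise. Second, $|\Psi^{(k)}(z)|\le C(1+s)^3$ by Lem.~\ref{lem:blaschke}(ii). These bounds prove the claim if $|w-z|\ge1/10$. Otherwise, $w$ and $z$ lie within $1/5$ of one of the points $\e^{\pm2\I}$. On the disk of radius $2/5$ around that point, $\Psi$ is holomorphic and bounded by $C\e^{9s}$ according to Lem.~\ref{lem:blaschke}(i). The claim then follows from Cauchy's estimates.

As a result, the Taylor coefficients of $R$ obey $|R_j|\le C^p\e^{Cna}(1+j)^{-3}$. Let $r_p:=R_j\e^{-2aj}$ on $I_j$ for $j\ge0$. Then
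$$
\int_0^\infty r_p(t)\,\e^{-At}\dd t=R(W)\int_0^1\e^{-At}\dd t=g(W)\int_0^1\e^{-At}\dd t=A^p.
$$
As $A$ is real, we may replace $r_p$ by its real part.
\end{proof}

\begin{thm}
\label{thm:rel}
If $a\Delta t\le1$, then $L\le1+\gamma\,(\e^{C\varepsilon(na,b)}-1)$.
\end{thm}

\begin{proof}
Let $\Delta t=1$ and let $(x,u)$ be admissible. Choose $H:=\max\{1,\lfloor1/(na)\rfloor\}$, which satisfies $aH\le1$. Define $q_k$ by~\eqref{eq:corr} with the kernels from Lem.~\ref{lem:kernel}. Then $q_k$ vanishes for $t<k+1$, and
\begin{equation}
\label{eq:cancel}
\int_0^\infty\e^{A(k+1-t)}B\,q_k(t)\dd t=-\sum_{p\ge1}\frac{A^pB\mu_{k,p}}{p!}=-\int_0^\infty\e^{A(k+1-t)}B\,d_k(t)\dd t.
\end{equation}
This time, set $\nu_0:=1$ and $\nu_k:=1/H$ for $k\ge1$. With $K:=C\e^{CnaH}$, we infer from~\eqref{eq:moments} and Lem.~\ref{lem:average}(i) that
$$
|q_k(k+1+\tau)|_*\le KH^{-2}\,\nu_k\,\e^{-a\tau}(1+\tau/H)^{-3}\qquad\text{for }\tau\ge0.
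$$
Summation over $k$ yields $|q(t)|\le CK/H^2$.

Let $y_k(t):=\int_0^t\e^{A(t-s)}B(d_k+q_k)(s)\dd s$. For $t=k+1+\tau$ with $\tau\ge0$, relation~\eqref{eq:cancel} and $\|\e^{A(t-s)}\|\le\e^{a|t-s|}$ imply
$$
\|y_k(t)\|=\Big\|\int_t^\infty\e^{A(t-s)}Bq_k(s)\dd s\Big\|\le\beta KH^{-1}\,\nu_k\,(1+\tau/H)^{-2}.
$$
Now fix $t\in I_j$. The terms $y_k(t)$ with $k<j$ have total norm at most $C\beta K/H$, and those with $k>j+1$ vanish. For the remaining two terms, we expand the exponential and apply Lem.~\ref{lem:average}(i) to $\theta(s)=(t-s)^p$. This gives $\|y_j(t)+y_{j+1}(t)-B\eta(t)\|\le Ca\beta$.

The trajectory $\tilde x:=x+\sum_ky_k$ starts at $x_0$ and belongs to the step input $v+q$. By Lem.~\ref{lem:average}(ii) and~\eqref{eq:scale}, we obtain $L\le1+\gamma\epsilon$ with
$$
\epsilon=C\,\big(a\beta+\beta K/H+K/H^2\big).
$$
If $na\le1$, then $K\le C$ and $1/H\le2na$, so that $\epsilon\le Cna\,(\beta+na)\le C\varepsilon(na,b)$. If $na>1$, then $H=1$ and $\varepsilon(na,b)=na$. After enlarging $C$, we have $\epsilon\le\e^{C\varepsilon(na,b)}-1$ in both cases.
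\end{proof}

\subsection{The role of the entropy}
\label{sec:entropy}

In this subsection, let $m=1$ and $\U=[-1,1]$. Let $(A,B)$ be controllable, and let all eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ have positive real part. Every bounded trajectory then satisfies
\begin{equation}
\label{eq:bounded}
x(t)=-\int_0^\infty\e^{-As}B\,u(t+s)\dd s.
\end{equation}
We call the state constraints \emph{inactive} if $\X$ contains all points of this form with $|u|\le1$. Define
$$
\sigma:=\sum_j\re\lambda_j\qquad\text{and}\qquad\omega:=\max_j|\im\lambda_j|.
$$
The number $\sigma$ is the invariance entropy~\cite{Colonius}, and the product $\sigma\Delta t$ is known to govern quantized stabilization~\cite{Elia}. We show that it also matters when no quantization takes place.

Let $\E$ be the space of functions $\phi(t)=\ell^T\e^{-At}B$ on $[0,\infty)$ with $\ell\in\R^n$. By controllability, $\E$ consists of all real exponential polynomials with exponents $-\lambda_j$, counted with multiplicity. Write $\bar\phi_k$ for the integral of $\phi$ over the $k$-th sampling interval. For inactive state constraints, the support functions of the compact convex sets $\Sc$ and $\Sd$ at $\ell$ are $\|\phi\|_1$ and $\|\bar\phi\|_1$. Hence
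\begin{equation}
\label{eq:dual}
L=\sup_{0\ne\phi\in\E}\|\phi\|_1/\|\bar\phi\|_1.
\end{equation}

\begin{lem}
\label{lem:markov}
Every $\phi\in\E$ satisfies $\|\dot\phi\|_1\le C(\sigma+\omega)\|\phi\|_1$. If $\omega\Delta t\le1$, then also $\|\phi\|_1\le C\e^{9\sigma\Delta t}\|\bar\phi\|_1$.
\end{lem}

For real exponents, the first estimate is the $L^1$ form of Newman's inequality \cite{Newman,Borwein}. The second is an analog of the bound of Coppersmith and Rivlin~\cite{Coppersmith} for polynomials.

\begin{proof}
Let $\Delta t=1$ and $\omega\le1$. We prove $\|\phi^{(p)}\|_1\le C\e^{9\sigma}\|\bar\phi\|_1$ for $p\in\{0,1\}$. The case $p=0$ is the second claim. The case $p=1$, applied with the sampling time $1/(\sigma+\omega)$, gives the first claim because $\|\bar\phi\|_1\le\|\phi\|_1$.

Consider the rational function
$$
F(z):=\ell^T(zI-\e^{-A})^{-1}\int_0^1\e^{-At}\dd t\,B.
$$
For $|z|\ge1$, it equals $\sum_k\bar\phi_kz^{-k-1}$ and is bounded by $\|\bar\phi\|_1$. Let $\Theta$ be the Blaschke product with zeros $\e^{-\lambda_j}$. Then $\Theta F$ is holomorphic in the unit disk. The maximum principle and Lem.~\ref{lem:blaschke}(i) give $|F(z)|\le M:=\e^{9\sigma}\|\bar\phi\|_1$ for $|\arg z|\ge3/2$. By Cauchy's estimate, $|zF'(z)|\le CM$ for $|\arg z|\ge2$.

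For every $\vartheta\in[2,3]$, the holomorphic functional calculus yields
$$
\phi^{(p)}(t)=\frac1{2\pi\I}\oint\frac{(\log z)^{p+1}}{z-1}\,z^t\,F(z)\dd z,
$$
where the contour bounds the sector $\{|z|\le1,\ |\arg z|\le\vartheta\}$. The singularity at $0$ is integrable. We average over $\vartheta$ with the weight $-\chi'(\vartheta)$. The circular arcs contribute $\sum_k\bar\phi_k\,\psi(t-k)$, where $\psi$ is the Schwartz function with $\hat\psi(\xi)=\chi(\xi)(\I\xi)^{p+1}/(\e^{\I\xi}-1)$. This sum has $L^1$ norm at most $C\|\bar\phi\|_1$. On the radii $z=r\e^{\pm\I\vartheta}$, we have $z^t=r^t\e^{\pm\I t\vartheta}$. Integrating by parts once in $\vartheta$ if $t\ge1$, we bound their contribution by
$$
\frac{CM}{1+t}\int_0^1(1+|\log r|)^2\,r^t\dd r\le\frac{CM}{(1+t)^2}.
$$
Integration over $t$ completes the proof.
\end{proof}

For lower bounds, we need a function that is concentrated on a time interval of length about $1/\sigma$. We adapt the contour integral of Newman~\cite{Newman}.

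\begin{lem}
\label{lem:newman}
Let $\sigma=1$ and $|\im\lambda_j|\le\re\lambda_j$ for all $j$. There is a $T\in\E$ with $\|T^{(k)}\|_1+\sup_{t\ge0}|T^{(k)}(t)|\le C$ for $k\le3$ and with the following properties. If all $\lambda_j$ are real, then $T(0)\ge4/3$. If $\re\lambda_j\le1/2$ for all $j$, then $\dot T(0)^2-T(0)\ddot T(0)\ge1/25$.
\end{lem}

\begin{proof}
Define
$$
P(z):=\prod_j\frac{z+\bar\lambda_j}{z-\lambda_j}\qquad\text{and}\qquad T(t):=\frac1{2\pi\I}\oint_{|z-2|=2}z^2\,\e^{-zt}P(z)\dd z.
$$
On the contour, $\re(1/z)=1/4$, while $\re(1/\lambda_j)\ge1/(2\re\lambda_j)\geq 1/2$. Thus all $\lambda_j$ are enclosed, and $T\in\E$ by the residue theorem. On the contour, we also find
$$
|P(z)|=\prod_j\frac{|1/\bar\lambda_j+1/z|}{|1/\lambda_j-1/z|}\le\prod_j\frac{1+\re\lambda_j/2}{1-\re\lambda_j/2}\le\frac{1+\sigma/2}{1-\sigma/2}=3
$$
and $\int_0^\infty|z^2\e^{-zt}|\dd t=4$ for $z\neq0$. This proves the upper bounds.

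The power sums $s_k:=\sum_j\lambda_j^k$ are real, and $\log P(z)=2/z+2s_3/(3z^3)+2s_5/(5z^5)+\dots$ near infinity. Reading off Laurent coefficients gives
$$
T(0)=\tfrac43+\tfrac23s_3,\qquad-\dot T(0)=\tfrac23+\tfrac43s_3,\qquad\ddot T(0)=\tfrac4{15}+\tfrac43s_3+\tfrac25s_5.
$$
For real eigenvalues, $s_3>0$. In general, the sector condition implies $\re(\lambda_j^3)\ge-2(\re\lambda_j)^3$ and $\re(\lambda_j^5)\le(\re\lambda_j)^5$. If $\re\lambda_j\le1/2$ for all $j$, we thus have $s_3\ge-1/2$ and $s_5\le1/16$. Consequently,
\[
\dot T(0)^2-T(0)\ddot T(0)=\frac{4-8s_3+40s_3^2-12s_5(2+s_3)}{45}\ge\frac{10-35s_3+160s_3^2}{180}\ge\frac1{25}.\qedhere
\]
\end{proof}

\begin{thm}
\label{thm:entropy}
Let $(A,B)$ be a controllable single-input system whose eigenvalues all have positive real part. Let $\U=[-1,1]$, let the state constraints be inactive, and let $\omega\Delta t\le1$. Then, with $\Omega:=(\sigma+\omega)\Delta t$,
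$$
\log L\le C\min\{\Omega,\Omega^2\}.
$$
If, in addition, $|\im\lambda_j|\le\re\lambda_j\le\sigma/2$ for all $j$, then $\log L\ge c\min\{\Omega,\Omega^2\}$.
\end{thm}

\begin{proof}
\emph{Upper bound.} Let $\Delta t=1$ and $\phi\in\E$, and apply the averaging to $u=\operatorname{sign}\phi$. By~\eqref{eq:moments} and Taylor's formula, $|\int\phi\,d_k|\le C\int_{k-1}^{k+1}|\ddot\phi|$ for $k\ge1$. Similarly, $|\int\phi\,d_0|\le C\sup|\dot\phi|\le C\|\ddot\phi\|_1$. Since $|v|\le1$ and $\dot\phi\in\E$, Lem.~\ref{lem:markov} gives
$$
\|\phi\|_1-\|\bar\phi\|_1\le\int_0^\infty\phi\,(u-v)\dd t\le C\|\ddot\phi\|_1\le C\Omega^2\|\phi\|_1.
$$
By~\eqref{eq:dual}, this proves the claim for $\Omega$ below a small absolute constant. For larger $\Omega$, we use $L\le C\e^{9\Omega}$ from Lem.~\ref{lem:markov}.

\emph{Lower bound for bounded $\Omega$.} The additional assumptions imply $\omega\le\sigma/2$. Rescale time so that $\sigma=1$, and take $T$ from Lem.~\ref{lem:newman}. Set $\tau:=\min\{\Delta t/2,\tau_0\}$ and $\phi:=\dot T(\tau)\,T-T(\tau)\,\dot T$. Then $\phi(\tau)=0$ and $\|\phi\|_1\le C$. If the absolute constant $\tau_0$ is small enough, we have $\dot\phi\ge1/50$ on $[0,2\tau]$. The positive and negative parts of $\phi$ then both have mass at least $\tau^2/100$ in the first sampling interval. Hence $\|\bar\phi\|_1\le\|\phi\|_1-\tau^2/50$, which yields $\log L\ge c\min\{1,\Omega^2\}$.

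\emph{Lower bound for large $\Omega$.} Let $\Delta t=1$ again, and let $\Theta$ have the zeros $z_j=\e^{-\lambda_j}$. Define $\phi\in\E$ by
$$
\phi(t):=\frac1{2\pi\I}\oint\frac{z^t\,(z-1)^3\log z}{\Theta(z)}\dd z,\qquad\text{so that}\qquad\bar\phi_k=\frac1{2\pi\I}\oint_{|z|=1}\frac{z^k(z-1)^4}{\Theta(z)}\dd z.
$$
The first contour bounds the unit disk slit along $[-1,0]$. On the unit circle, $1/\Theta=\bar\Theta$. Two integrations by parts and Lem.~\ref{lem:blaschke}(ii) thus give $\|\bar\phi\|_1\le C(1+\sigma)^2$.

For $t=0$, the circle contributes at most $C$ in modulus, and the slit contributes $\pm\int_0^1(1+r)^3/\Theta(-r)\dd r$. The latter integrand is real and does not change sign. For $r=\e^{-y}$ with $3\le y-\sigma/2\le4$, we have
$$
\frac1{|\Theta(-r)|}\ge\prod_j\frac{1+r|z_j|}{r+|z_j|}=\prod_j\frac{\cosh\frac12(y+\re\lambda_j)}{\cosh\frac12(y-\re\lambda_j)}\ge\e^{\sigma\tanh(3/2)}\ge\e^{0.9\sigma}.
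$$
These $r$ fill an interval of length $c\,\e^{-\sigma/2}$, so $|\phi(0)|\ge c\,\e^{0.4\sigma}-C$. On the other hand, $|\phi(0)|\le\|\dot\phi\|_1\le C\sigma\|\phi\|_1$ by Lem.~\ref{lem:markov}. By~\eqref{eq:dual}, we obtain $L\ge\e^{\sigma/4}\geq\e^{\Omega/6}$ once $\Omega$ exceeds an absolute constant.
\end{proof}

\section{Extremal Examples}
\label{sec:examples}

We now show that Thms.~\ref{thm:abs} and~\ref{thm:rel} are sharp. Fix $n\ge2$ and $a_0,b_0,\Delta t>0$ with $a_0\Delta t\le1$, and write $N:=na_0\Delta t$. In all three examples, $\X$ is the unit ball of the maximum norm, $\U=[-1,1]$, $a\le a_0$, and $b\le b_0$.

\begin{exmp}
\label{ex:osc}
We start with the unstable oscillator
$$
A=\begin{pmatrix}\delta&\omega\\-\omega&\delta\end{pmatrix},\qquad B=\begin{pmatrix}\delta\\0\end{pmatrix},\qquad\omega=\frac{a_0}2,\qquad\delta=\min\{b_0,\omega\}.
$$
The points~\eqref{eq:bounded} lie in the Euclidean unit disk, so the state constraints are inactive. Euclidean unit vectors $\ell$ correspond to the functions $\phi(t)=\delta\e^{-\delta t}\cos(\omega t+\theta)$. Averaged over $\theta$, the support functions of $\Sc$ and $\Sd$ equal $2/\pi$ and $2\varrho/\pi$, where
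$$
\varrho=\frac{\delta\,|1-\e^{-(\delta+\I\omega)\Delta t}|}{|\delta+\I\omega|\,(1-\e^{-\delta\Delta t})}.
$$
With $r:=\delta\Delta t/2$ and $s:=\omega\Delta t/2$, we have $r\le s\le1/4$ and
$$
\varrho^2=\frac{r^2(\sinh^2r+\sin^2s)}{(r^2+s^2)\sinh^2r}\le\frac{r^2+\sin^2s}{r^2+s^2}\le1-\frac{s^2}7.
$$
Hence $D\ge c\,(a_0\Delta t)^2$. The same system shows that some restriction on $a\Delta t$ is needed in Thm.~\ref{thm:rel}. For $\omega\Delta t=\pi$, the set $\Sd$ is a line segment and $L=\infty$.
\end{exmp}

\begin{exmp}
\label{ex:jordan}
Let $A\in\R^{n\times n}$ have the entry $a_0/2$ on its diagonal and first superdiagonal, and zeros elsewhere. Let $B$ be a positive multiple of the last unit vector, small enough that $b\le b_0$ and the state constraints are inactive. Then Thm.~\ref{thm:entropy} applies with $\sigma=na_0/2$ and $\omega=0$. It yields $\log L\ge c\min\{N,N^2\}$.
\end{exmp}

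\begin{exmp}
\label{ex:rate}
Finally, consider $n-1$ unstable modes driven by a rate-limited actuator $y$,
$$
\dot\xi_j=\lambda_j(\xi_j+y),\qquad\dot y=b_0u,\qquad\lambda_j=\frac{a_0}4\Big(1+\frac jn\Big),\qquad j=0,\dots,n-2.
$$
The numbers $\lambda_j-a_0/8$ with $2j\le n-2$ have a sum between $na_0/32$ and $na_0$. Moreover, adding any two of them, equal or not, gives one of the $\lambda_j$. Apply Lem.~\ref{lem:newman} to these numbers after rescaling time, and let $\phi$ be the multiple of $T^2$ with integral one. Then $\phi\ge0$ is a linear combination of the functions $\e^{-\lambda_jt}$. There is an absolute constant $c_0\in(0,1]$ such that
\begin{equation}
\label{eq:peak}
\phi(t)\ge c\,na_0\qquad\text{for all }t\in[0,\Delta t]
\end{equation}
whenever $N\le c_0$. For $n=2$, we simply have $\phi(t)=\lambda_0\e^{-\lambda_0t}$, and~\eqref{eq:peak} holds without this restriction.

Bounded trajectories satisfy $\xi_j(t)=-\int_0^\infty\lambda_j\e^{-\lambda_js}y(t+s)\dd s$. For them, $|y|\le1$ implies $|\xi_j|\le1$, and $\int_0^\infty\phi\,y\dd t=\ell^T\xi(0)$ for a fixed vector $\ell$. Define
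$$
\kappa(\tau):=\int_0^\tau\phi(t)\,(1-t/\tau)\dd t<1\qquad\text{and}\qquad f(\xi,y):=\ell^T\xi-\kappa(\Delta t)\,y.
$$
Along an admissible sampled trajectory, $1-y$ is nonnegative, and it is affine on $[0,\Delta t]$. Hence $1-\ell^T\xi(0)\ge\kappa(\Delta t)(1-y(0))$. In other words, $f\le1-\kappa(\Delta t)$ on $\Sd$.

In continuous time, we can choose $y(t)=1-b_0\max\{0,\tau-t\}$ with $\tau:=\min\{\Delta t/2,1/b_0\}$. This gives a point of $\Sc$ at which
$$
f=1-\kappa(\Delta t)+b_0\tau\,\big(\kappa(\Delta t)-\kappa(\tau)\big).
$$
Under~\eqref{eq:peak}, the last term is at least $cN\min\{1,b_0\Delta t\}$. We conclude that $L\ge1+cN\min\{1,b_0\Delta t\}$ if $N\le c_0$. For $n=2$, we have $\ell=-1$, so $f$ has dual norm at most $2$. In this case, we also obtain $D\ge c\,a_0\Delta t\min\{1,b_0\Delta t\}$.
\end{exmp}

\begin{thm}
\label{thm:sharp}
Let $n\ge2$ and $a_0,b_0,\Delta t>0$ with $a_0\Delta t\le1$. Among the single-input systems with $\X=[-1,1]^n$, $\U=[-1,1]$, $a\le a_0$, and $b\le b_0$, there is one with $D\ge c\,\varepsilon(a_0,b_0)$ and one with $\log L\ge c\,\varepsilon(na_0,b_0)$.
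\end{thm}

\begin{proof}
We have $\varepsilon(a_0,b_0)\le(a_0\Delta t)^2+a_0\Delta t\min\{1,b_0\Delta t\}$. The first claim thus follows from Exmp.~\ref{ex:osc} or from the planar case of Exmp.~\ref{ex:rate}, after appending $n-2$ constant states. If $N\ge c_0$, the second claim follows from Exmp.~\ref{ex:jordan}, because $\varepsilon(na_0,b_0)\le N$. If $N<c_0$, it follows from Exmp.~\ref{ex:jordan} or Exmp.~\ref{ex:rate}, because $\varepsilon(na_0,b_0)\le N^2+N\min\{1,b_0\Delta t\}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For symmetric constraints, $n\ge2$, and $a\Delta t\le1$, we determined the worst-case loss of safe states under sampling up to absolute constants. Given a tolerance $0<\epsilon\le1$, the sampling times
$$
\Delta t\le c\,\sqrt{\frac{\epsilon}{a\,(a+b)}}\qquad\text{and}\qquad\Delta t\le c\,\sqrt{\frac{\epsilon}{na\,(na+b)}}
$$
guarantee $D\le\epsilon$ and $L\le1+\epsilon$, respectively, for every linear system with such constraints. By Prop.~\ref{prop:adapt} and Thm.~\ref{thm:sharp}, uniformly scaling the constraints of the discretized system already attains the optimal worst-case absolute loss up to a constant factor. Finer adaptations, as supported by~\cite{SD16}, can still be considerably better for an individual system.

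We did not evaluate the absolute constants, which would be necessary for using the bounds as numerical certificates. The analysis also does not cover disturbances. In addition, fast stable modes increase $a$ even when they have little effect on the safe set, so sharper bounds for stiff systems remain of interest.

\end{document}
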